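# Near-Optimal Computation Offloading to a Buffered Helper in Time Nearly Linear in the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user must process $D$ bits within $K$ slots, assisted by a helper whose CPU is idle only at random times. Tao, You, Zhang and Huang found the minimum-energy policy when the helper has no buffer. For a helper with a buffer, they proposed fast policies without a performance guarantee. We give a policy whose expected energy is within a factor $1+\varepsilon$ of the optimum for every positive buffer size. We assume divisible data, monomial energy functions of a common order $m>1$, and a finite Markov chain for the channel and CPU. For fixed $m$ and a fixed number of chain states, the policy is computed in $O(KN\log N)$ real operations, where the table size $N$ does not grow with $D$ or the buffer size. If the buffer can hold the whole task, then $N=O(\varepsilon^{-1}\log(K/\varepsilon))$ for all channel gains and transition probabilities. For smaller buffers, $N$ is logarithmic in $K$ and polynomial in $1/\varepsilon$ and the largest normalized channel gain. The dependence on the gain becomes polylogarithmic when the benchmark has a buffer smaller by a factor $1+\varepsilon$. For fixed $\varepsilon$ and a fixed system in which a busy CPU can always become idle in the next slot, the complexity is $O(K)$, as it is without a buffer. We also show that the earlier large-buffer policy can be infeasible and that, when clipped to be feasible, it can consume nearly $K^2$ times the optimal energy.

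## I. Introduction

Edge devices often have spare CPU cycles that a nearby battery-powered user could exploit. These cycles are available only while the device, called the *helper*, has no work of its own. A buffer at the helper lets the user transmit over a good channel even when the CPU is busy. This carries a risk: if the CPU stays busy until the deadline, the user must compute all buffered data itself in the last slot. This paper shows how to balance the saving against the risk with a guarantee on the energy consumed.

### A. Prior Works

*1) Offloading and transmission under a deadline:* Energy-efficient transmission over a fading channel with a deadline was treated by dynamic programming (DP) in [3]. For monomial energy functions, Lee and Jindal [4] showed that the optimal policy sends a channel-dependent fraction of the remaining data. Offloading to a helper whose future CPU states are known was studied in [2].

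The closest work is that of Tao, You, Zhang and Huang [1], who introduced the causal model used here, with cubic energy functions and two-state chains for the channel and CPU. Their Theorem 1 gives the optimal zero-buffer policy in $O(K)$ operations. For a large buffer they report a cost of $O(KD^6)$ for exact DP, and their Theorem 2 gives an $O(K)$ policy obtained by approximating the cost-to-go. For a small buffer they switch between two candidate policies. The quality of the buffered policies is supported by simulation. We know of no later approximation guarantee specific to this model.

*2) Approximation of convex dynamic programs:* Fully polynomial approximation schemes are known for convex stochastic DPs with a scalar state [5]–[7]. Their analysis multiplies the approximation ratios of the $K$ stages. Each stage is therefore solved to accuracy about $\varepsilon/K$, and the bound on the table size grows polynomially in $K$. With a two-dimensional state and costs given by oracles, no polynomial-time scheme exists in general [7]. For a fixed dimension, there is a pseudo-polynomial scheme with additive error [8], and there are iteration bounds for cutting-plane methods that are polynomial in the horizon [9]. None of these results gives a relative guarantee for the present problem at a cost close to $O(K)$.

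We use two established ideas. One is to bound a convex cost-to-go from above by the convex envelope of tabulated values, as in [10]. The other is to read interpolation as a random transition between grid points, as in [11]. Our contribution is the choice of grids and an error analysis in which the losses of different slots do not compound.

### B. Contributions

The analysis must overcome two difficulties.

- *(Error accumulation)* The cost-to-go is interpolated in every slot. We show that the harm done by each interpolation is cancelled by enlarging the move that caused it by a small fraction. The total loss is then a small fraction of the total energy.
- *(Rare costly events)* An unlikely long busy period can dominate the expected energy. We therefore prove the main estimates separately on every realization of the channel and CPU.

The results below hold for the model of Section II, with $m$ and the number of chain states fixed. The first two policies cost $O(KN\log N)$ operations.

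1) *Helper with a large buffer:* Tables of size $N=O(\varepsilon^{-1}\log(K/\varepsilon))$ give a $(1+\varepsilon)$-optimal policy, uniformly in all other parameters (Theorem 1).

2) *Helper with a small buffer:* Tables of size logarithmic in $K$ again give a $(1+\varepsilon)$-optimal policy. Their size is polynomial in $1/\varepsilon$ and the largest normalized channel gain. It is polylogarithmic in that gain if the benchmark has a slightly smaller buffer (Theorem 2).

3) *Separation from the earlier policy:* The worst-case ratio of the large-buffer policy of [1] is at least $K^2$, however it is clipped to restore feasibility (Proposition 1).

Sections II and III describe the model and the problem. Section IV develops the policy and its error bound, which Sections V and VI apply to large and small buffers. Section VII compares the results with [1], and Section VIII concludes. Proofs are in the Appendix.

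## II. System Model

The user has $D>0$ bits of continuously divisible data and a deadline of $K$ slots. The helper has a buffer of $B$ bits. The model is that of [1], with a general exponent and a general finite chain.

### A. Helper CPU and Channel Model

**Assumption 1 (Markov Dynamics).** The process $Z_1,\dots,Z_K$ is a Markov chain on $n$ states, with transition probabilities $P(z'|z)$ and a given initial state $z_1$. Each state $z$ specifies a channel gain $h(z)>0$ and whether the helper CPU is *busy* or *idle*. The state $Z_k$ is observed at the start of slot $k$.

The channel and CPU may be dependent. Let $\rho$ be the largest probability, over busy states, that the next state is busy, with $\rho=0$ if there is no busy state. In [1], $n=4$ and $\rho$ is the busy-to-busy probability $P_{00}$.

### B. Models of Local Computing and Computation Offloading

Computing $u$ bits locally in one slot costs $\alpha u^m$, and offloading $v$ bits costs $\lambda v^m/h(z)$. Here $m>1$ is real, and $m=3$ in [1]. Measuring energy in units of $\alpha$, the cost of a slot is

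$$R(z;u,v)=u^m+\frac{v^m}{\beta(z)^{m-1}},\qquad \beta(z)=\Big(\frac{\alpha h(z)}{\lambda}\Big)^{1/(m-1)}. \tag{1}$$

We call $\beta(z)$ the *normalized gain* and put $\Omega=1+\max_z\beta(z)$. Hölder's inequality gives

$$(u+v)^m\le(1+\beta(z))^{m-1}R(z;u,v)\le\Omega^{m-1}R(z;u,v), \tag{2}$$

and the first inequality is an equality when $v=\beta(z)u$.

### C. Model of Opportunistic Computation Offloading

Let $L_k$ and $Q_k$ be the amounts of data at the user and in the buffer at the start of slot $k$, with $(L_1,Q_1)=(D,0)$. For $k<K$, the action satisfies $u_k,v_k\ge0$ and $u_k+v_k\le L_k$. In a busy slot it must also satisfy $Q_k+v_k\le B$. An idle CPU processes everything it has received, so

$$L_{k+1}=L_k-u_k-v_k,\qquad Q_{k+1}=\begin{cases}Q_k+v_k,&Z_k\text{ busy},\\0,&Z_k\text{ idle}.\end{cases} \tag{3}$$

If slot $K$ is idle, then $u_K+v_K=L_K$. If it is busy, then $v_K=0$ and $u_K=L_K+Q_K$, which is the *demand-computing* rule of [1]. By (2), the least energy in the last slot is

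$$\Phi(z;L,Q)=\begin{cases}(L+Q)^m,&z\text{ busy},\\ L^m/(1+\beta(z))^{m-1},&z\text{ idle}.\end{cases} \tag{4}$$

## III. Problem Formulation

A policy is *admissible* if each $(u_k,v_k)$ is a function of $Z_1,\dots,Z_k$ and satisfies the constraints above. The problem is

$$\textbf{(P1)}\qquad J^*(B)=\min_{\text{admissible policies}}\ \mathsf E\Big[\sum_{k=1}^K R(Z_k;u_k,v_k)\Big].$$

The minimum is attained, because there are finitely many histories and the feasible set is compact. The function $J^*$ is nonincreasing, and it is constant for $B\ge D$.

Complexity is counted in unit-cost operations on real numbers, including comparisons, powers and logarithms. Constants in $O(\cdot)$ depend only on $m$ unless stated otherwise.

If slot $K$ is busy, let $\sigma$ be the first slot of the final run of busy slots. If slot $K$ is idle, set $L_\sigma=0$. Define

$$\chi=\Big(\min\Big\{K^{m-1},\ \Omega^{m-1}\sum_{t=1}^K t^{m-1}\rho^{t-1}\Big\}\Big)^{1/m}. \tag{5}$$

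Then $1\le\chi\le K$. For fixed $\Omega$ and $\rho<1$, $\chi$ is bounded independently of $K$.

**Lemma 1 (Data Exposed to the Final Busy Run).** *An admissible policy with expected energy $J$ satisfies*

$$\mathsf E[L_k^m]\le\big((K-k+1)\Omega\big)^{m-1}J\quad(1\le k\le K),\qquad \mathsf E[L_\sigma^m]\le\chi^mJ.$$

*Proof:* See Appendix A. ∎

The deadline will affect the table sizes only through $\log\chi$.

## IV. Computation Offloading Control: The Envelope Policy

### A. Policy Design

If $B\ge D$, the buffer constraint never binds, because $L_k+Q_k\le D$. We then drop it and use the state space $\mathcal S=[0,\infty)^2$. If $0<B<D$, we use $\mathcal S=[0,D]\times[0,B]$.

Split each slot $k<K$ into two *half-steps*, first offloading and then local computing. Offloading $v$ bits moves $x=(L,Q)$ to $A_z(x,v)$, which equals $(L-v,Q+v)$ if $z$ is busy and $(L-v,0)$ if $z$ is idle. A half-step of nonnegative size is *feasible* if its end point lies in $\mathcal S$. Define

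$$(T^{\rm of}_zf)(x)=\min_{v\text{ feasible}}\Big\{\frac{v^m}{\beta(z)^{m-1}}+f(A_z(x,v))\Big\},\qquad (T^{\rm lo}f)(x)=\min_{0\le u\le L}\{u^m+f(L-u,Q)\}. \tag{6}$$

Both operators preserve convexity, since each partially minimizes a jointly convex function over a convex set.

Let $\mathcal N\subset\mathcal S$ be a set of *nodes* that contains $(D,0)$ and has convex hull $\mathcal S$. For $f:\mathcal N\to[0,\infty)$, let $\mathcal Cf$ be the largest convex function on $\mathcal S$ that is at most $f$ on $\mathcal N$. All envelopes used below are continuous, so the minima in (6) are attained.

Starting from $F_K=\Phi$, compute the following tables on $\mathcal N$ for $k=K-1,\dots,1$:

$$W_k(z;\cdot)=\sum_{z'}P(z'|z)F_{k+1}(z';\cdot),\qquad U_k(z;\cdot)=T^{\rm lo}\mathcal CW_k(z;\cdot),\qquad F_k(z;\cdot)=T_z^{\rm of}\mathcal CU_k(z;\cdot). \tag{7}$$

**Definition 1 (Envelope Policy).** In slot $k<K$ and state $(z,x)$, offload the amount $v$ that attains $T_z^{\rm of}\mathcal CU_k(z;\cdot)$ at $x$. Then compute locally the amount that attains $T^{\rm lo}\mathcal CW_k(z;\cdot)$ at $A_z(x,v)$. In slot $K$, use the action that attains (4). The expected energy of this policy is denoted by $\widehat J$.

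This policy is admissible, deterministic and Markov.

### B. Error Analysis

For the analysis only, consider a *rounded process*. It starts at $(D,0)$ and chooses feasible half-steps causally. After each half-step, its state is replaced by a finitely valued random node whose conditional mean is the end point of that half-step. The random numbers used for rounding are independent of the chain. The process pays the energy of its half-steps, and it pays $\Phi$ in slot $K$.

**Lemma 2 (Envelope Bounds).** *Every rounded process with expected energy $\widetilde J$ satisfies*
$$\widehat J\le F_1(z_1;D,0)\le\widetilde J.$$

*Proof:* See Appendix B. ∎

It therefore suffices to find one cheap rounded process. Fix

$$\delta\in(0,\tfrac12],\qquad \mu=1+\delta,\qquad p\ge m,\qquad r=\mu^{1/(p-1)},$$

and write $\|Y\|_p=(\mathsf E|Y|^p)^{1/p}$. Given a set of levels, the *rounding* of a number $y$ is the random variable with mean $y$ supported on the two levels adjacent to $y$. It equals $y$ if $y$ is a level.

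**Lemma 3 (Rounding on Geometric Levels).** *Consider levels $0<a_1<\dots<a_I$ with $a_{i+1}\le ra_i$. Let $a$ be a level and $s\ge0$, and assume that the number being rounded lies within the range of the levels.*

*(a) The rounding $Y$ of $a-s$ satisfies $\|Y\|_p\le a-s/\mu$.*

*(b) Adjoin the level $0$, and allow $a=0$. Let $G\ge0$, with $G\ge a_1$ if $a=0$. The rounding $Y$ of $a+s$ satisfies $\|\max\{Y,G\}\|_p\le\max\{a,G\}+\mu s$.*

*Proof:* See Appendix C. ∎

The loss in Lemma 3 is proportional to the move $s$, even when $s$ is far smaller than the spacing of the levels. The next definition collects the properties that we need in two dimensions.

**Definition 2 (Fine Node Set).** Let $\Lambda$ be an affine function on $\mathcal S$ with $\Lambda(L,Q)\ge L$ and $\Lambda(D,0)\le\mu D$. Let $g$ be a nondecreasing function with $g(0)=0$ and $g(L)\le(\delta/\chi)\Lambda(L,Q)$.

The set $\mathcal N$ is *fine* for $(\Lambda,g)$ if the following holds for every feasible half-step of size $s$ from a node $(L,Q)$. Its end point is the mean of a finitely valued random node $(L',Q')$ such that:

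- **(R1)** $L'\le L$ and $\|\Lambda(L',Q')\|_p\le\Lambda(L,Q)-s/\mu^2$;
- **(R2)** $Q'=Q$ for local computing, and $Q'=0$ for offloading in an idle slot;
- **(R3)** for offloading in a busy slot, $\|\max\{Q',G\}\|_p\le\max\{Q,G\}+\mu s$ for all $G\ge g(L)$.

**Lemma 4 (Non-Accumulation of Errors).** *Let $\mathcal N$ be fine.*

*(i) If $B\ge D$, then $F_1(z_1;D,0)\le\mu^{5m}J^*(B)$.*

*(ii) If $0<B<D$, $g\le\delta B/\mu^6$ and $\mu^{p-m}\ge\Omega^{m-1}/\delta$, then $F_1(z_1;D,0)\le\mu^{5m}J^*(B/\mu^6)$.*

*Proof:* See Appendix D. ∎

**Remark 1 (Speed-Up Cancels Rounding).** The rounded process in the proof imitates an optimal policy. It scales each optimal action by the ratio $\theta$ of its own backlog, measured by $\Lambda$, to the optimal backlog. It then enlarges the action by the factor $\mu^2$. This makes $\theta^p$ a supermartingale on every realization of the chain, regardless of the number of roundings.

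## V. Computation Offloading Control: Large Helper Buffer

Let $B\ge D$. Take $p=m$ and $\Lambda(L,Q)=L+\delta Q/\mu$. The node set is the union of the $N+1$ rays

$$\{(L,Q)\in\mathcal S: Q=y_j\Lambda(L,Q)\},\qquad y_0=0,\quad y_j=\frac{\mu}{\delta}\,r^{\,j-N}\quad(1\le j\le N), \tag{8}$$

where $N$ is the least positive integer for which $y_1\le\min\{\delta/\chi,\,r-1\}$. Ray $0$ is the axis $Q=0$, and ray $N$ is the axis $L=0$.

**Lemma 5 (Ray Tables).** *The set (8) is fine, with $g(L)=\delta L/\chi$. Every table $f$ in (7) is positively homogeneous of degree $m$, so it is specified by $N+1$ numbers. On each cone between adjacent rays, $(\mathcal Cf)^{1/m}$ is the linear function that agrees with $f^{1/m}$ on those two rays.*

*Proof:* See Appendix E. ∎

Along a half-step of size $s$, the function $(\mathcal Cf)^{1/m}$ is thus piecewise affine. On a piece where it equals $a-bs$, we must minimize $s^m/\beta^{m-1}+(a-bs)^m$, with $\beta=1$ for local computing. The minimizer is the point of the piece nearest to

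$$s=\frac{\beta\,b_+^{1/(m-1)}\,a}{1+\beta\,b_+^{m/(m-1)}},\qquad b_+=\max\{b,0\}. \tag{9}$$

**Theorem 1 (Near-Optimal Policy for a Large Buffer).** *Let $B\ge D$, $\varepsilon\in(0,1]$ and $\delta=\varepsilon/(10m)$. The envelope policy on the rays (8) satisfies*

$$J^*(B)\le\widehat J\le F_1(z_1;D,0)\le(1+\varepsilon)J^*(B). \tag{10}$$

*The number of rays satisfies*

$$N=O\Big(\frac1\varepsilon\log\frac{2\chi}{\varepsilon}\Big)=O\Big(\frac1\varepsilon\log\frac{2K}{\varepsilon}\Big).$$

*The tables are computed in $O(nKN(n+\log N))$ operations. Each action is then obtained in $O(\log N)$ operations.*

*Proof:* See Appendix E. ∎

**Remark 2 (Piecewise Proportional Offloading).** Let $m=3$ and consider a busy slot. On a cone where the envelope is $S(L+VQ)^3$, with $S>0$ and $V\le1$, formula (9) becomes

$$v=\frac{\beta\sqrt{1-V}\,(L+VQ)}{S^{-1/2}+\beta(1-V)^{3/2}}.$$

This has the form proposed in [1, Theorem 2]. There a single value $V=P_{00}^{K-k}$ is used for all buffer contents. Here $S$ and $V$ depend on the cone, and hence on the ratio $Q/L$.

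## VI. Computation Offloading Control: Small Helper Buffer

Let $0<B<D$. The cost-to-go is no longer homogeneous in $(L,Q)$, so we use a finite grid. We also use a larger moment $p$, which makes it unlikely that the rounded process runs out of buffer space. Set

$$p=m+\frac{\ln(\Omega^{m-1}/\delta)}{\ln\mu},\qquad N_L=\Big\lceil\frac{\ln(\mu/\delta)}{\ln r}\Big\rceil,\qquad N_Q=\Big\lceil\frac{\ln(\mu^6\chi/\delta^2)}{\ln r}\Big\rceil,$$

and let

$$\mathcal N=\Big\{\delta D\big((\mu/\delta)^{i/N_L}-1\big):0\le i\le N_L\Big\}\times\Big(\{0\}\cup\{Br^{-j}:0\le j\le N_Q\}\Big). \tag{11}$$

This grid contains the four corners of $\mathcal S$. As in [1], we call $J^*(0)/J^*(B)$ the *buffer gain*.

**Theorem 2 (Near-Optimal Policy for a Small Buffer).** *Let $0<B<D$ and $\delta\in(0,\frac12]$. The grid (11) has*

$$N=O\Big(\delta^{-4}\,\log^2\frac{\Omega}{\delta}\,\log\frac1\delta\,\log\frac\chi\delta\Big) \tag{12}$$

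*nodes. The envelope policy on this grid is computed and executed in $O(nKN(n+\log N))$ operations, and*

$$\widehat J\le\mu^{5m}J^*(B/\mu^6). \tag{13}$$

*In particular, the following hold for $\varepsilon\in(0,1]$.*

*(a) If $\delta=\varepsilon/(10m)$, then $\widehat J\le(1+\varepsilon)J^*\big(B/(1+\varepsilon)\big)$.*

*(b) Let $\Gamma$ be any upper bound on the buffer gain. The choice $\Gamma=\Omega^{m-1}$ is always valid. If $\delta=\varepsilon/(22m\Gamma^{1/m})$, then $\widehat J\le(1+\varepsilon)J^*(B)$.*

*Proof:* See Appendix F. ∎

**Remark 3 (Hard Constraints).** In both parts, the policy meets the deadline and the buffer limit $B$ on every realization. The smaller buffer in (a) belongs only to the benchmark. Up to logarithmic factors, (a) uses $\varepsilon^{-4}$ nodes and (b) uses $\Gamma^{4/m}\varepsilon^{-4}$ nodes.

## VII. Comparison and Discussions

### A. Close-to-Optimality

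Consider the model of [1], with $m=3$ and $\rho=P_{00}$. In a busy slot $k<K$, the policy of [1, Theorem 2] prescribes

$$u_k=\frac{L_k+V_kQ_k}{1+S_k^{-1/2}+\beta(1-V_k)^{3/2}},\qquad v_k=\beta\sqrt{1-V_k}\;u_k,\qquad V_k=\rho^{K-k}. \tag{14}$$

Here $\beta=\beta(Z_k)$, and $S_k>0$ is a state-dependent coefficient given by a backward recursion. We need only the fact that $S_{K-1}\ge\rho$ in busy states. This holds because $S_{K-1}$ is the conditional mean of a positive quantity that equals $1$ when slot $K$ is busy.

**Proposition 1 (Worst Case of the Earlier Policy).** *Let $K\ge2$, $B\ge D$ and $0<\rho<1$, and let slot $1$ be busy. Suppose that*

$$\xi=\frac{K-1}{(1-\rho)^{3/2}\min_z\beta(z)}<1.$$

*(a) Suppose that an admissible policy computes locally at most the amount $u_k$ of (14) in every busy slot $k<K$. Then its expected energy is at least $\rho^{K-1}(1-\xi)^3K^2J^*(B)$.*

*(b) If $\xi<\rho^{3/2}(1-\xi)$, then the unmodified rule (14) violates the constraint $u_k+v_k\le L_k$ with positive probability.*

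*Proof:* See Appendix G. ∎

Let the gains tend to infinity, and then let $\rho\to1$. The factor in (a) tends to $K^2$, so every clipped version of (14) has worst-case ratio at least $K^2$. Theorem 1 gives ratio $1+\varepsilon$ on the same instances, with a bound on the table size that involves neither $\rho$ nor the gains. These instances have strong channels and long busy periods, so they do not conflict with the simulations in [1].

### B. Effects of Parameters

Fix $\varepsilon$, $m$, the chain and the normalized gains, with $\rho<1$. By (5), $\chi$ is then bounded in $K$. Theorems 1 and 2(b) therefore give a $(1+\varepsilon)$-optimal policy in $O(K)$ operations, uniformly in $D$ and $B>0$. This is the order that [1, Theorem 1] achieves for $B=0$.

For example, the simulation parameters of [1] give $\Omega=1+\sqrt{10}$ and $\rho=0.7$. Hence $\chi^3\le\Omega^2(1+\rho)/(1-\rho)^3$, and $\chi<11$ for every deadline.

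## VIII. Concluding Remarks

For monomial energy functions and finite Markov dynamics, offloading to a buffered helper can be controlled within any factor $1+\varepsilon$ of the optimum, in time nearly linear in the deadline. The policies are approximate, and we do not obtain an exact closed form for a positive buffer. The small-buffer table sizes are worst-case bounds that have not been tuned or tested numerically. It remains open whether Theorem 2(b) can be made polylogarithmic in $\Omega$ while staying nearly linear in $K$. Unequal exponents for computing and transmission, and helpers with finite CPU capacity, are not covered.

## Appendix

### A. Proof of Lemma 1

On every realization, $L_k\le\sum_{j=k}^K(u_j+v_j)$. Hölder's inequality and (2) give

$$L_k^m\le\big((K-k+1)\Omega\big)^{m-1}\sum_{j=k}^KR(Z_j;u_j,v_j).$$

Taking expectations proves the first claim.

Suppose that slot $K$ is busy. Then $Q_\sigma=0$, and the helper computes nothing from slot $\sigma$ onward. Hence $L_\sigma=\sum_{j=\sigma}^Ku_j$, so $L_\sigma^m\le K^{m-1}\sum_ju_j^m$. This gives $\mathsf E[L_\sigma^m]\le K^{m-1}J$.

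Given $Z_1,\dots,Z_k$, the probability that slots $k,\dots,K$ are all busy is at most $\rho^{K-k}$. Therefore

$$\mathsf E[L_\sigma^m]\le\sum_{k=1}^K\rho^{K-k}\,\mathsf E[L_k^m]\le\Omega^{m-1}J\sum_{t=1}^Kt^{m-1}\rho^{t-1}.$$

The two bounds together prove the second claim.

### B. Proof of Lemma 2

Let $H_k(z;x)$ be the expected energy of the envelope policy from state $(z,x)$ in slot $k$ to the end. We show by backward induction that $H_k\le\mathcal CF_k$ on $\mathcal S$. For $k=K$, the function $H_K=\Phi$ is convex and equals $F_K$ on $\mathcal N$, so the claim follows from the definition of $\mathcal C$.

Assume the claim for $k+1$. We use the maximality of the envelope three times.

1. The function $\sum_{z'}P(z'|z)\,\mathcal CF_{k+1}(z';\cdot)$ is convex and at most $W_k(z;\cdot)$ on $\mathcal N$. So the expected energy after slot $k$ is at most $\mathcal CW_k$.
2. The expected energy from the local half-step onward is therefore at most $T^{\rm lo}\mathcal CW_k$. This function is convex and equals $U_k$ on $\mathcal N$, so it is at most $\mathcal CU_k$.
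3. It follows that $H_k\le T_z^{\rm of}\mathcal CU_k$. This function is convex and equals $F_k$ on $\mathcal N$, so it is at most $\mathcal CF_k$.

Since $(D,0)$ is a node, $\widehat J\le F_1(z_1;D,0)$.

For a finitely valued random node $X$, Jensen's inequality gives $\mathcal Cf(\mathsf EX)\le\mathsf Ef(X)$. Consider a rounded process that starts slot $k$ at the node $X_k$ and spends energy $\widetilde R_k$ in that slot. Apply this inequality to both half-steps in (7), and then use the Markov property. We obtain

$$F_k(Z_k;X_k)\le\mathsf E\big[\widetilde R_k+F_{k+1}(Z_{k+1};X_{k+1})\,\big|\,\text{history at the start of slot }k\big].$$

Taking expectations and summing over $k<K$ gives $F_1(z_1;D,0)\le\widetilde J$.

### C. Proof of Lemma 3

For $y\in[a_1,a_I]$, let $\psi(y)$ be the $p$-norm of the rounding of $y$. Then $\psi$ is continuous, $\psi(a_i)=a_i$, and $\psi^p$ is affine between adjacent levels. On $(a_i,a_{i+1})$, the mean value theorem gives

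$$\psi'(y)=\frac{a_{i+1}^p-a_i^p}{p\,(a_{i+1}-a_i)\,\psi(y)^{p-1}}=\Big(\frac{\zeta}{\psi(y)}\Big)^{p-1}$$

for some $\zeta\in[a_i,a_{i+1}]$. The value $\psi(y)$ lies in the same interval, and $r^{p-1}=\mu$. Hence $1/\mu\le\psi'\le\mu$. Integrating from a positive level $a$ proves (a), and also gives $\psi(a+s)\le a+\mu s$.

For (b), first let $a>0$. Since $Y\ge a$, we have $\max\{Y,G\}\le Y+(G-a)_+$. Thus

$$\|\max\{Y,G\}\|_p\le a+\mu s+(G-a)_+=\max\{a,G\}+\mu s.$$

Now let $a=0$, so that $G\ge a_1$. If $s\le a_1$, then $\max\{Y,G\}=G$. Otherwise, apply the case just proved to the level $a_1$ and the move $s-a_1$.

### D. Proof of Lemma 4

Put $B^\circ=B$ in case (i) and $B^\circ=B/\mu^6$ in case (ii). Fix an optimal policy for the buffer size $B^\circ$. Write $L_k,Q_k,u_k,v_k$ for its states and actions, and $R_k$ for its energy in slot $k$. Quantities of the rounded process carry a tilde.

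*1) Construction.* Each half-step has a *reference pair* $(\ell,s)$ with $0\le s\le\ell$. At the node $(\widetilde L,\widetilde Q)$, put

$$\theta=\begin{cases}\Lambda(\widetilde L,\widetilde Q)/\ell,&\widetilde L>0,\\0,&\widetilde L=0.\end{cases}$$

The process makes a half-step of size $\tilde s=\min\{\widetilde L,\mu^2\theta s\}$ and rounds as in Definition 2. At the start of slot $k\le K$ we have $\ell=L_k$, and we denote the value of $\theta$ at that time by $\theta_k$.

The two reference pairs of slot $k<K$ are normally $(L_k,v_k)$ and $(L_k-v_k,u_k)$. In case (ii) there is one exception. On the event

$$\mathcal O_k=\{Z_k\text{ is busy and }\widetilde Q_k+\mu^2\theta_kv_k>B\},$$

the pairs are $(L_k,0)$ and $(L_k,u_k+v_k)$, so the work of that slot is done locally. In case (i), set $\mathcal O_k=\emptyset$.

Every half-step is feasible and causal. In all cases, the next value of $\ell$ is $\ell-s$.

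In Steps 2–5 we condition on the entire path $Z_1,\dots,Z_K$. The quantities $L_k,Q_k,u_k,v_k,R_k$ are then constants. Expectations and norms refer to the rounding alone, whose conditional laws are unchanged by this conditioning.

*2) Backlog.* We claim that $\widetilde L>0$ implies $\ell>0$, so that $\theta$ is well defined. We also claim that the next value $\theta'$ satisfies

$$\mathsf E[(\theta')^p\mid\text{past}]\le\theta^p. \tag{15}$$

The first claim holds initially. If $\tilde s=\widetilde L$, then the next value of $\widetilde L$ is nonnegative with mean zero. It is therefore zero, and $\theta'=0$.

Otherwise $\tilde s=\mu^2\theta s<\widetilde L\le\theta\ell$, so $\ell-s>0$. By (R1), the conditional $p$-norm of the next value of $\Lambda$ is at most

$$\theta\ell-\tilde s/\mu^2=\theta(\ell-s).$$

Dividing by $\ell-s$ proves (15).

Since $\theta_1\le\mu$, (15) and Definition 2 give, for all $k\le K$,

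$$\|\theta_k\|_p\le\mu,\qquad \widetilde L_k\le\theta_kL_k,\qquad g(\widetilde L_k)\le\frac\delta\chi\,\theta_kL_k. \tag{16}$$

*3) Buffer content.* Consider a maximal run of busy slots that starts in slot $\tau$, and put $G=g(\widetilde L_\tau)$. By (R2) and the initial condition, $\widetilde Q_\tau=Q_\tau=0$. Since $\widetilde L$ never increases, $G\ge g(\widetilde L_k)$ for all $k\ge\tau$.

In a slot $k<K$ of this run, the process offloads at most $\mu^2\theta_kv_k$ bits. Apply (R3) and (R2) conditionally on the past, and then use Minkowski's inequality and (16):

$$\|\max\{\widetilde Q_{k+1},G\}\|_p\le\big\|\max\{\widetilde Q_k,G\}+\mu^3\theta_kv_k\big\|_p\le\|\max\{\widetilde Q_k,G\}\|_p+\mu^4v_k.$$

Since $Q_k=\sum_{j=\tau}^{k-1}v_j$, every slot $k\le K$ of the run satisfies

$$\|\widetilde Q_k\|_p\le\|g(\widetilde L_\tau)\|_p+\mu^4Q_k. \tag{17}$$

*4) Probability of the exception.* In case (ii), let $k<K$ be a busy slot. By (16), (17) and $g\le\delta B^\circ$,

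$$\|\widetilde Q_k+\mu^2\theta_kv_k\|_p\le\delta B^\circ+\mu^4(Q_k+v_k)\le\mu^5B^\circ=B/\mu.$$

Markov's inequality gives $\Pr(\mathcal O_k)\le\mu^{-p}$. By Hölder's inequality and the assumption on $p$,

$$\Omega^{m-1}\,\mathsf E[\theta_k^m\mathbf 1_{\mathcal O_k}]\le\Omega^{m-1}\mu^m\Pr(\mathcal O_k)^{1-m/p}\le\Omega^{m-1}\mu^m\mu^{-(p-m)}\le\delta\mu^m. \tag{18}$$

In idle slots, and in case (i), the left side of (18) is zero.

*5) Energy on one path.* Let $k<K$. Because $p\ge m$, (15) also holds with exponent $m$. Outside $\mathcal O_k$, the expected energy of slot $k$, given the history at its start, is therefore at most $\mu^{2m}\theta_k^mR_k$. On $\mathcal O_k$, by (2), it is at most

$$\mu^{2m}\theta_k^m(u_k+v_k)^m\le\mu^{2m}\theta_k^m\,\Omega^{m-1}R_k.$$

Using (16) and (18), we obtain

$$\mathsf E\widetilde R_k\le\mu^{3m}(1+\delta)R_k\le\mu^{4m}R_k.$$

If slot $K$ is idle, then (4) and (16) give $\mathsf E\widetilde R_K\le\mu^mR_K$. If it is busy, then (16) and (17) with $\tau=\sigma$ give

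$$(\mathsf E\widetilde R_K)^{1/m}=\|\widetilde L_K+\widetilde Q_K\|_m\le\mu L_K+\mu^4Q_K+\frac{\mu\delta}{\chi}L_\sigma\le\mu^4R_K^{1/m}+\frac{\mu\delta}{\chi}L_\sigma.$$

The triangle inequality for the $m$-norm on $\mathbb R^K$ now shows that, on every path,

$$\Big(\sum_{k=1}^K\mathsf E\widetilde R_k\Big)^{1/m}\le\mu^4\Big(\sum_{k=1}^KR_k\Big)^{1/m}+\frac{\mu\delta}{\chi}L_\sigma.$$

*6) Averaging over paths.* Take the $m$-norm of both sides with respect to the law of the chain. Minkowski's inequality and Lemma 1 give

$$\widetilde J^{1/m}\le(\mu^4+\mu\delta)\,J^*(B^\circ)^{1/m}\le\mu^5J^*(B^\circ)^{1/m}.$$

Lemma 2 completes the proof.

### E. Proofs of Lemma 5 and Theorem 1

*1) Fineness.* The required inequalities for $\Lambda$ and $g$ are immediate. A half-step that ends on the axis $Q=0$ needs no rounding, and it lowers $\Lambda$ by at least its size. This covers idle offloading, and local computing with $Q=0$. A half-step of size zero also needs no rounding.

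In the remaining cases, round to the two adjacent points at which the line of motion meets the rays. The starting node is one such intersection point, so $L'\le L$.

For local computing with $Q>0$, the coordinate $Q$ is fixed. The values of $\Lambda$ at the intersection points are $Q/y_j$ for $j\ge1$, and consecutive values have ratio $r$. The move lowers $\Lambda$ by $s$, so Lemma 3(a) gives (R1).

For busy offloading, the quantity $M=L+Q=\Lambda+Q/\mu$ is fixed and positive. At the intersection with ray $j$,

$$\Lambda=\frac{M}{1+y_j/\mu},\qquad Q=\frac{My_j}{1+y_j/\mu}.$$

Consecutive values of $\Lambda$ differ by a factor of at most $r$. For the first pair, this follows from $y_1\le r-1$. The move lowers $\Lambda$ by $s/\mu$, so Lemma 3(a) gives (R1).

Consecutive positive values of $Q$ also differ by a factor of at most $r$. If the move starts from $Q=0$, the first positive value is at most $y_1L\le g(L)$. Lemma 3(b) gives (R3).

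*2) Form of the envelope.* Suppose that $f$ is the restriction to $\mathcal N$ of a nonnegative convex function on $\mathcal S$ that is positively homogeneous of degree $m$. The $m$-th root $\varphi$ of this function is the gauge of the convex set $\{\varphi\le1\}$, so it is convex.

Let $\widehat\varphi$ interpolate $\varphi$ linearly on each cone. On the segment $L+Q=1$, it is the chordal interpolant of a convex function. By homogeneity, $\widehat\varphi$ is convex on $\mathcal S$. So $\widehat\varphi^{\,m}$ is convex and equals $f$ on $\mathcal N$, which gives $\widehat\varphi^{\,m}\le\mathcal Cf$.

Conversely, write $x=x'+x''$, with $x'$ and $x''$ on adjacent rays. For $0<t<1$,

$$\mathcal Cf(x)\le t\,f(x'/t)+(1-t)f\big(x''/(1-t)\big)=t^{1-m}\varphi(x')^m+(1-t)^{1-m}\varphi(x'')^m.$$

The infimum over $t$ is $(\varphi(x')+\varphi(x''))^m=\widehat\varphi(x)^m$. Hence $\mathcal Cf=\widehat\varphi^{\,m}$.

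The function $\Phi$ is nonnegative, convex and homogeneous of degree $m$. Averaging, $\mathcal C$ and the operators (6) all preserve these properties. Lemma 5 follows by induction.

*3) Accuracy and complexity.* For $\delta=\varepsilon/(10m)$, we have $\mu^{5m}\le e^{\varepsilon/2}\le1+\varepsilon$. So (10) follows from Lemmas 2, 4(i) and 5. The bound on $N$ follows from (8) and $r-1\ge\ln r=\Theta(\delta)$.

Forming $W_k$ takes $O(n^2N)$ operations. Each entry of $U_k$ or $F_k$, and each online half-step, minimizes a convex function of one variable with $O(N)$ pieces. Any breakpoint, and the one-sided derivatives there, can be computed in $O(1)$ operations. Binary search finds a piece containing the minimizer in $O(\log N)$ operations, and (9) then gives the minimizer. Summing over slots, states and rays proves the stated bound.

### F. Proof of Theorem 2

*1) Fineness and (13).* Take $\Lambda=L+\delta D$. Let $q=Br^{-N_Q}$ be the least positive buffer level, and set $g(L)=q$ for $L>0$ and $g(0)=0$. By the choice of $N_Q$, we have $q\le\delta^2B/(\mu^6\chi)$. Hence

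$$g\le\delta B/\mu^6,\qquad g\le\delta^2D/\chi\le(\delta/\chi)\Lambda.$$

Round the two coordinates independently to their adjacent grid levels. Then $L'\le L$, and (R2) holds. Consecutive levels of $\Lambda$ differ by the factor $(\mu/\delta)^{1/N_L}\le r$, so Lemma 3(a) gives (R1). Lemma 3(b) gives (R3) when $L>0$. When $L=0$, the move has size zero and (R3) is trivial.

Finally, $\mu^{p-m}=\Omega^{m-1}/\delta$. Lemmas 2 and 4(ii) now give (13).

*2) Parts (a) and (b).* For $\delta=\varepsilon/(10m)$, both $\mu^{5m}$ and $\mu^6$ are at most $e^{0.6\varepsilon}\le1+\varepsilon$. Since $J^*$ is nonincreasing, (a) follows.

For (b), let $t=\mu^{-6}$, so that $1-t\le6\delta$. Combine the actions of optimal policies for the buffer sizes $B$ and $0$, with weights $t$ and $1-t$. On each path the dynamics and constraints are linear, so the result is admissible for the buffer size $tB$. The $m$-th root of the expected energy is a weighted $m$-norm of the actions. Therefore

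$$J^*(tB)^{1/m}\le tJ^*(B)^{1/m}+(1-t)J^*(0)^{1/m}\le(1+6\delta\Gamma^{1/m})\,J^*(B)^{1/m}.$$

Since $\Gamma\ge1$, combining this with (13) gives

$$\widehat J/J^*(B)\le\exp(11m\delta\Gamma^{1/m})=e^{\varepsilon/2}\le1+\varepsilon.$$

Computing $D/K$ bits locally in every slot shows that $J^*(0)\le D^m/K^{m-1}$. Lemma 1 with $k=1$ shows that $J^*(B)\ge D^m/(K\Omega)^{m-1}$. So $\Gamma=\Omega^{m-1}$ is valid.

*3) Complexity.* We have $1/\ln r=(p-1)/\ln\mu=O(\delta^{-2}\log(\Omega/\delta))$. Since $N=(N_L+1)(N_Q+2)$, this gives (12).

The graph of $\mathcal Cf$ is the lower convex hull of $N$ points in $\mathbb R^3$. Such a hull has $O(N)$ edges and can be built in $O(N\log N)$ operations [12]. Its projection is a planar subdivision of $\mathcal S$, and $\mathcal Cf$ is affine on each face.

For a given table, all the minimizations in (6) run along parallel lines, with direction $(-1,0)$ or $(-1,1)$. Sweep a line of that direction across the subdivision, keeping the edges that it meets in a balanced search tree [13, Ch. 2]. The edges do not cross, so this takes $O(N\log N)$ operations. For a line through vertices, use the order on an infinitesimally shifted line that meets the interior of $\mathcal S$. By continuity, this gives the same function, possibly with pieces of length zero.

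When the sweep reaches the line of a given minimization, the tree lists the breakpoints of its convex objective in order. The adjacent faces give the slopes at each breakpoint. One descent of the tree therefore finds a piece containing the minimizer over the feasible interval. On that piece the objective is a monomial plus an affine function, which is minimized in $O(1)$ operations.

Each of $U_k(z;\cdot)$ and $F_k(z;\cdot)$ thus costs $O(N\log N)$, and $W_k$ costs $O(n^2N)$ per slot. An online half-step can be solved by the same procedure in $O(N\log N)$ operations. The stated bound follows.

### G. Proof of Proposition 1

With probability $\rho^{K-1}$, all slots are busy. On this event, a feasible trajectory satisfies $L_k+V_kQ_k\le D$ and $V_k\le\rho$ for $k<K$. The local amount in (14) is then at most $\xi D/(K-1)$. In a busy slot, only local computing reduces $L_k+Q_k$. Hence

$$L_K+Q_K\ge(1-\xi)D. \tag{19}$$

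Demand-computing therefore contributes at least $\rho^{K-1}(1-\xi)^3D^3$ to the expected energy. Since $J^*(B)\le D^3/K^2$, part (a) follows.

For (b), suppose that (14) is feasible in every slot $k<K$ of an all-busy path. Then (19) holds and $L_K\ge0$. Substituting (14) into (3), with $k=K-1$ and $V_{K-1}=\rho$, gives

$$L_K+\rho Q_K=L_{K-1}+\rho Q_{K-1}-u_{K-1}\big(1+\beta(1-\rho)^{3/2}\big)=u_{K-1}S_{K-1}^{-1/2}\le\frac{\xi D}{\sqrt\rho}.$$

On the other hand, $L_K+\rho Q_K\ge\rho(L_K+Q_K)\ge\rho(1-\xi)D$. So $\rho^{3/2}(1-\xi)\le\xi$, which contradicts the assumption.

## References

[1] Y. Tao, C. You, P. Zhang, and K. Huang, "Stochastic control of computation offloading to a helper with a dynamically loaded CPU," arXiv:1802.10011, 2018; journal version in *IEEE Trans. Wireless Commun.*, vol. 18, no. 2, pp. 1247–1262, 2019. Statements and numbering cited here refer to the arXiv version.

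[2] C. You and K. Huang, "Exploiting non-causal CPU-state information for energy-efficient mobile cooperative computing," arXiv:1704.04595, 2017.

[3] A. Fu, E. Modiano, and J. N. Tsitsiklis, "Optimal transmission scheduling over a fading channel with energy and deadline constraints," *IEEE Trans. Wireless Commun.*, vol. 5, no. 3, pp. 630–641, 2006.

[4] J. Lee and N. Jindal, "Delay constrained scheduling over fading channels: Optimal policies for monomial energy-cost functions," arXiv:0809.5009, 2008.

[5] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, and D. Simchi-Levi, "Fully polynomial time approximation schemes for stochastic dynamic programs," *SIAM J. Discrete Math.*, vol. 28, no. 4, pp. 1725–1796, 2014.

[6] N. Halman, G. Nannicini, and J. Orlin, "A computationally efficient FPTAS for convex stochastic dynamic programs," *SIAM J. Optim.*, vol. 25, 2015.

[7] N. Halman and G. Nannicini, "Toward breaking the curse of dimensionality: An FPTAS for stochastic dynamic programs with multidimensional actions and scalar states," *SIAM J. Optim.*, vol. 29, no. 2, pp. 1131–1163, 2019.

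[8] W. Chen, M. Dawande, and G. Janakiraman, "Fixed-dimensional stochastic dynamic programs: An approximation scheme and an inventory application," *Oper. Res.*, vol. 62, 2014.

[9] V. Leclère, "SDDP has polynomial iteration complexity in the horizon," arXiv:2610.12713, 2026.

[10] A. Philpott, V. de Matos, and E. Finardi, "On solving multistage stochastic programs with coherent risk measures," *Oper. Res.*, vol. 61, 2013.

[11] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[12] F. P. Preparata and S. J. Hong, "Convex hulls of finite sets of points in two and three dimensions," *Commun. ACM*, vol. 20, no. 2, pp. 87–93, 1977.

[13] M. de Berg, O. Cheong, M. van Kreveld, and M. Overmars, *Computational Geometry: Algorithms and Applications*, 3rd ed. Springer, 2008.
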